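\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}
\def\KL{\mathrm{KL}}
\def\Law{\mathrm{Law}}
\def\mmse{\mathrm{mmse}}
\def\op{\mathrm{op}}

\title{Bidirectional Generative Learning in Polynomial Time,\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bounds for bidirectional GANs on $\R^d$ fall below $\eps\sqrt d$ only when the sample size is exponential in $d$. We show that polynomial sample size and polynomial time suffice for large nonparametric classes with no low-dimensional structure. For every fixed $\eps>0$ and every isotropic log-concave distribution, we learn a generator and a stochastic encoder whose joint distributions are within $\eps\sqrt d$ in the $2$-Wasserstein distance. The cost is $d^{\exp(O(\log^2(2/\eps)))}$ samples and arithmetic operations. A polynomial bound also holds for every distribution whose Gaussian denoisers are uniformly Lipschitz. The exponent must grow at least as a power of $1/\eps$, even without computational constraints. The encoder is trained by a sequence of convex regressions, each on the code produced so far. The generator is obtained by regressing the data on the code. The main tool is a transfer theorem: dimension-free polynomial approximation of Lipschitz maps carries over from the Gaussian measure to any distribution with nearly Gaussian low-degree moments, even when its relative entropy is proportional to the dimension.
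\end{abstract}

\section{Introduction}

A bidirectional generative model consists of a generator, which turns a reference variable into data, and an encoder, which turns data into a reference variable. BiGAN \cite{DKD} and adversarially learned inference \cite{ALI} train the two maps so that the two resulting joint distributions agree. Liu, Yang, Huang, Jiao and Wang \cite{Liu} gave the first error bounds for this approach. For $n$ observations in $\R^d$ and a $k$-dimensional reference, their bound on the Dudley distance between the joint distributions is $\sqrt d\,n^{-1/(d+k)}$, up to logarithms. They name the curse of dimensionality as a limitation of their results and of GAN theory in general.

If the coordinates have unit variance, a constant generator already has error $\sqrt d$. A useful guarantee therefore has the form $\eps\sqrt d$, that is, root mean square error $\eps$ per coordinate. At this accuracy the available nonparametric theory has three shortcomings.
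\begin{enumerate}[(a)]
\item The sample size is exponential in the ambient or intrinsic dimension. This is unavoidable for a generator that reproduces its sample. By the Gaussian rate-distortion bound, every distribution with $n$ atoms is at $W_2$-distance at least $\sqrt d\,n^{-1/d}$ from $N(0,I_d)$.
\item The estimators are typically global solutions of nonconvex problems.
\item The polynomial guarantees for diffusion models \cite{Chen} assume that accurate scores have already been learned.
\end{enumerate}

\subsection{Contributions}
We give a bidirectional learning algorithm with a complete polynomial-time guarantee.
\begin{enumerate}[(1)]
\item For fixed $\eps$, it learns every distribution with Lipschitz denoisers to error $\eps\sqrt d$ in time polynomial in $d$ (Theorem \ref{thm:lip}). The target may be discrete, multimodal or unbounded.
\item It does the same for every isotropic log-concave distribution, including the uniform distribution on any isotropic convex body (Theorem \ref{thm:lc}). No smoothness or isoperimetric hypothesis is needed.
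\item The degree of the polynomial must grow at least as a power of $1/\eps$ (Theorem \ref{thm:lower}).
\end{enumerate}
To our knowledge, no polynomial-time guarantee of this kind was known even for smooth, strongly log-concave distributions.

The encoder is what makes the method work. Low-degree polynomials approximate Lipschitz maps of \emph{Gaussian} inputs at a dimension-free rate. The encoder converts noisy data into a nearly Gaussian code, on which regression can use this fact. The difficulty is that the code may be at relative entropy of order $\eps^2d$ from the Gaussian, so that a change of measure loses a factor exponential in $d$. Theorem \ref{thm:transfer} avoids this loss.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\op$ for the operator norm and $|\cdot|_q$ for the Schatten norm. For a random vector or matrix $A$, put $\|A\|=(\E|A|^2)^{1/2}$. For a random matrix, put $\|A\|_{[q]}=(d^{-1}\E|A|_q^q)^{1/q}$. The standard Gaussian measure in any dimension is $\gamma$, and $\|f\|_\gamma$ is the $L^2(\gamma)$ norm. The orthonormal Hermite polynomials are $h_\alpha$, and $H_M=(h_\alpha)_{|\alpha|\le M}$. The constants $c,C>0$ are absolute unless they carry subscripts. Throughout, $d\ge2$.

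\section{Bidirectional generative learning}

\subsection{Bidirectional estimators}
We observe independent copies of $X\sim\mu$ on $\R^d$. The reference is $Z\sim\gamma$ on $\R^k$. A generator is a map $g:\R^k\to\R^d$. As in \cite{ALI}, the encoder $e(X,w)\in\R^k$ may use independent Gaussian noise $w$. The error of a pair $(g,e)$ is
\[
\cR(g,e)=W_2\big(\Law(g(Z),Z),\ \Law(X,e(X,w))\big)+\|X-g(e(X,w))\|,
\]
where $(X,w,Z)$ is independent of the training data. The first term dominates both $W_2(g_\#\gamma,\mu)$ and the Dudley distance between the joint distributions. The second is the reconstruction error on a new observation.

\subsection{Assumptions}
Let $Y_t=tX+\sqrt t\,\xi$, with $\xi\sim\gamma$ independent of $X$. The conditional law of $X$ given $Y_t=y$ is
\[
\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx).
\]
Its mean $m_t(y)$ is the \emph{denoiser}, and its covariance is $A_t(y)=Dm_t(y)$. Put $\mmse(t)=\|X-m_t(Y_t)\|^2$. This function is nonincreasing and at most $d/t$. We work under either of the following assumptions.

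\begin{assump}[Lipschitz denoisers]\label{as:lip}
For some $\Lambda\ge1$, we have $A_t(y)\preceq\Lambda I$ for all $t\ge0$ and $y\in\R^d$. Moreover $|\E X|^2\le d$.
\end{assump}
\begin{assump}[Log-concavity]\label{as:lc}
The distribution $\mu$ is log-concave and isotropic, that is, it has mean zero and covariance $I$.
\end{assump}

The covariance bound in Assumption \ref{as:lip} holds for every density $e^{-\psi}$ with $\nabla^2\psi\succeq I/\Lambda$, by the Brascamp--Lieb inequality. It also holds for every rotation of a product measure on $[-1,1]^d$, and for Ising models with interaction matrix $0\preceq J\preceq(1-1/\Lambda)I$ \cite{EKZ}. Under Assumption \ref{as:lc}, Brascamp--Lieb gives $A_t(y)\preceq I/t$. The centered coordinates are sub-Gaussian in the first case and sub-exponential in the second. So, with $\Lambda=1$ in the second case,
\begin{equation}\label{eq:mom}
(\E|X|^s)^{1/s}\le Cs\sqrt{\Lambda d},\qquad s\ge2.
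\end{equation}

\subsection{Generator and encoder classes}\label{sec:alg}
The tuning parameters are a horizon $T$, a step $\tau$, an even degree $M$, a radius $R$, a ridge parameter $\lambda$ and a batch size $n_0$. Put $N=T/\tau$ and $k=Nd$. Let $\Pi$ be the projection onto the centered ball of radius $R$ in $\R^d$.

\paragraph{Encoder.} Let $w_1,\dots,w_N$ be independent standard Gaussian vectors in $\R^d$, and put $V_j=w_j+\sqrt\tau X$. Given weight matrices $\Theta_0,\dots,\Theta_{N-1}$, the code $\hat e(X,w)=U=(U_1,\dots,U_N)$ is defined recursively by
\begin{equation}\label{eq:enc}
\Phi_j=\big(H_M(U_{1:j}),H_M(V_{1:j})\big),\qquad
\hat a_j=\Pi(\Theta_j\Phi_j),\qquad
U_{j+1}=V_{j+1}-\sqrt\tau\,\hat a_j .
\end{equation}
Here $\Phi_0=(1,1)$. Thus $\hat a_j$ predicts $X$ from the first $j$ noisy observations, and $U_{j+1}$ is the unpredicted part of the next one. The vectors $U_{1:j}$ and $V_{1:j}$ determine each other.

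The matrices are trained in order, each by one pass of stochastic gradient descent on a fresh batch. Starting from $\Theta^{(1)}=0$, set
\begin{equation}\label{eq:sgd}
\Theta^{(i+1)}=\Theta^{(i)}-\frac1{\lambda i}\Big[\big(\Pi(\Theta^{(i)}\Phi_j^{(i)})-\Pi X^{(i)}\big)\Phi_j^{(i)\top}+\lambda\Theta^{(i)}\Big],\qquad \Theta_j=\Theta^{(n_0)}.
\end{equation}

\paragraph{Generator.} Encode one more batch, and set
\begin{equation}\label{eq:gen}
\hat g(z)=\frac1{n_0}\sum_{i=1}^{n_0}X^{(i)}\big\langle H_{M/2}(U^{(i)}),H_{M/2}(z)\big\rangle.
\end{equation}
The \emph{cost} is the total number of observations, Gaussian draws and real arithmetic operations used in training. Evaluating $\hat g$ or $\hat e$ once costs no more than this.

\section{Non-asymptotic error bounds}

\begin{theorem}\label{thm:lip}
For every $\eps\in(0,1)$ and $\Lambda\ge1$ there is a finite $A(\eps,\Lambda)$ with the following property. For all $d$ and $\delta\in(0,1)$, the algorithm of Section \ref{sec:alg} can be tuned to have cost at most $d^{A(\eps,\Lambda)}/\delta$, so that for every $\mu$ satisfying Assumption \ref{as:lip},
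\[
\cR(\hat g,\hat e)\le\eps\sqrt d\qquad\text{with probability at least }1-\delta.
\]
\end{theorem}

Log-concave distributions need not satisfy Assumption \ref{as:lip}, as the exponential distribution shows. The same algorithm nevertheless learns all of them.

\begin{theorem}\label{thm:lc}
For all $d$ and $\eps,\delta\in(0,1)$, the algorithm of Section \ref{sec:alg} can be tuned to have cost at most
\[
d^{\exp(C\log^2(2/\eps))}/\delta,
\]
so that for every $\mu$ satisfying Assumption \ref{as:lc}, $\cR(\hat g,\hat e)\le\eps\sqrt d$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}\label{cor:aff}
Let $\mu$ be log-concave with unknown mean and unknown invertible covariance $\Sigma$. At cost $d^{\exp(C\log^2(2/\eps))}$ one can compute a generator $\hat g$ such that, with probability at least $0.9$, some coupling of $X\sim\mu$ and $Z\sim\gamma$ satisfies $\|\Sigma^{-1/2}(X-\hat g(Z))\|\le\eps\sqrt d$.
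\end{corollary}

No method can achieve a bound of the form $f(\eps)\,d^{C}$ in these settings.

\begin{theorem}\label{thm:lower}
Let $0<\eps<c$ and $d\ge d_0(\eps)$. Suppose that an estimator based on $n$ observations has $W_1$ error at most $\eps\sqrt d$, with probability at least $1/2$, for every even density $e^{-\psi}$ with $\frac12I\preceq\nabla^2\psi\preceq2I$. Then $n\ge d^{\,\eps^{-c}}$.
\end{theorem}

These densities satisfy Assumption \ref{as:lip} with $\Lambda=2$, and they are covered by Corollary \ref{cor:aff}. The results of this section are proved in the appendix, using the next section.

\section{Approximation and stochastic errors}

\subsection{Decomposition of the estimation error}\label{sec:dec}
We condition on the training data. The sum $\sqrt\tau\sum_{i\le j}V_i$ is sufficient for $X$ given $V_{1:j}$, and its joint law with $X$ is that of $Y_{j\tau}$. We identify the two, and define
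\[
a_j=\E[X\mid V_{1:j}]=m_{j\tau}(Y_{j\tau}),\qquad \cE_j=\|\hat a_j-a_j\|.
\]
Fix $\eta\in(0,1/2]$. Lemma \ref{lem:stoch} shows that training produces the following properties. Here $P$ ranges over all $\R^d$-valued polynomials of degree at most $M/2$.
\begin{enumerate}[(P1)]
\item $|\E Q(U)-\int Q\,d\gamma|\le\eta\int Q\,d\gamma$ for every nonnegative polynomial $Q$ of degree at most $M$.
\item $\cE_j\le2\min\{\|P(U_{1:j})-a_j\|,\|P(V_{1:j})-a_j\|\}+\eta$ for $0\le j<N$.
\item $\|\hat g-P\|_\gamma\le2\|X-P(U)\|+2\eta\|X\|+\eta$.
\end{enumerate}
Property (P1) says that the code fools polynomial discriminators.

We compare the learned model with an ideal one. Fix an integer $0\le j_0\le N$. Put $\tilde m_j=0$ for $j<j_0$ and $\tilde m_j=m_{j\tau}$ for $j\ge j_0$. Define
\begin{equation}\label{eq:ideal}
y_0=0,\qquad y_{j+1}=y_j+\tau\tilde m_j(y_j)+\sqrt\tau z_{j+1},\qquad F_j(z_{1:j})=\tilde m_j(y_j).
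\end{equation}
Partition $\{1,\dots,N\}$ into consecutive intervals $I_b$ with right endpoints $N_b$. Suppose that every $F_j$ is $K_b$-Lipschitz in the variables indexed by $I_b$, and set
\[
S_j=\eta^2+\tau\sum_{i<j_0}\|a_i\|^2+\tau\sum_{i<j}\cE_i^2,\qquad
B_j=\sum_{b:\ I_b\cap[1,j]\ne\emptyset}K_b\Big(\sqrt{S_{j\wedge N_b}}+\eta\sqrt d\Big).
\]

\begin{lemma}\label{lem:dec}
There is $M_0(\eta)\le\exp(C\log^2(1/\eta))$ with the following property. If $M\ge M_0(\eta)$, $\tau\|X\|^2\le\eta^2$ and (P1)--(P3) hold, then
\begin{align}
\cE_j&\le14B_j+\eta\qquad(j_0\le j<N),\label{eq:rec}\\
\cR(\hat g,\hat e)&\le C\big(B_N+\sqrt{S_N}+\sqrt{d/T}+\eta\|X\|\big).\label{eq:total}
\end{align}
\end{lemma}
Since $B_j$ involves only errors made before step $j$, inequality \eqref{eq:rec} can be solved by Gr\"onwall's inequality.

\begin{proof}
Given $X$ and $U_{1:i}$, the vector $U_{i+1}$ has law $N(\sqrt\tau(X-\hat a_i),I)$. The chain rule for relative entropy gives
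\[
\KL(\Law(U_{1:j})\,|\,\gamma)=\frac\tau2\sum_{i<j}\big(\mmse(i\tau)+\cE_i^2\big)-I(X;Y_{j\tau}).
\]
The mutual information equals $\frac12\int_0^{j\tau}\mmse(t)\,dt$ by \cite{GSV}. Since $\mmse$ is nonincreasing,
\begin{equation}\label{eq:kl}
2\KL(\Law(U_{1:j})\,|\,\gamma)\le\tau\,\mmse(0)+\tau\sum_{i<j}\cE_i^2\le S_j.
\end{equation}
Let $\zeta_{i+1}=V_{i+1}-\sqrt\tau\,\tilde m_i(Y_{i\tau})$. Then $F_j(\zeta_{1:j})=a_j$ for $j\ge j_0$, and $\|U_{1:j}-\zeta_{1:j}\|^2\le2S_j$ for all $j$. Hence $\|F_j(U_{1:j})-a_j\|\le\sqrt2B_j$ for $j\ge j_0$.

Let $p_j$ be the polynomial that Lemma \ref{lem:poly} assigns to $F_j$, and take $M_0=2q\ell$ with $q,\ell$ from that lemma. Theorem \ref{thm:transfer}, (P1) and \eqref{eq:kl} give $\|p_j(U_{1:j})-F_j(U_{1:j})\|\le5B_j$. So $\|p_j(U_{1:j})-a_j\|\le7B_j$, and (P2) gives \eqref{eq:rec}.

For $j=N$ we obtain $\|X-p_N(U)\|\le7B_N+\sqrt{d/T}$. By (P3), $\|\hat g-p_N\|_\gamma$ is at most the right side of \eqref{eq:total}. By (P1), $\|\hat g(U)-p_N(U)\|\le\sqrt2\|\hat g-p_N\|_\gamma$. This bounds the reconstruction error.

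Finally, couple $U$ with $Z\sim\gamma$ one block at a time, using an optimal coupling of each conditional law with the Gaussian. Talagrand's inequality $W_2^2\le2\KL$ and \eqref{eq:kl} give $\|U_{I_b}-Z_{I_b}\|^2\le S_{N_b}$ and $\|U-Z\|^2\le S_N$. Thus $\|F_N(U)-F_N(Z)\|\le B_N$. Also $\|p_N-F_N\|_\gamma\le B_N$ by Lemma \ref{lem:poly}. The triangle inequality along $\hat g(Z),\ p_N(Z),\ F_N(Z),\ F_N(U),\ a_N,\ X$ completes the proof.
\end{proof}

\subsection{Approximation errors}

\subsubsection{Approximation under the reference distribution}
A polynomial of degree two or more is not Lipschitz. We can, however, keep a high moment of the singular values of its Jacobian under control. The proof uses analyticity of the vector-valued Ornstein--Uhlenbeck semigroup, an idea of Pisier \cite{Pis82}; see also \cite{MN}.

\begin{lemma}\label{lem:poly}
Let $\eta\in(0,1/2]$ and $q=\lceil\log_2(6/\eta)\rceil$. There is an integer $\ell\le\exp(C\log^2(1/\eta))$ with the following property. Let $F:\R^k\to\R^d$ be $C^1$. Suppose that its variables are split into blocks, with block Jacobians satisfying $|D_bF|_\op\le K_b$. Then some polynomial $p$ of degree at most $\ell$ satisfies
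\[
\|p-F\|_\gamma\le\eta\sqrt d\sum_bK_b,\qquad \int|D_bp|_{2q}^{2q}\,d\gamma\le(2K_b)^{2q}d\quad\text{for every }b.
\]
\end{lemma}
\begin{proof}
Write $f^{(j)}$ for the Hermite component of degree $j$ of $f$, and put $P_zf=\sum_jz^jf^{(j)}$. Let $A=D_bF$, viewed as a random matrix under $\gamma$. For real $z\in[-1,1]$, Mehler's formula gives $|P_zA|_\op\le K_b$. For complex $|z|\le1$, orthogonality gives $\|P_zA\|_{[2]}\le K_b$.

The function $\tanh$ maps the strip $|\operatorname{Im}u|<\pi/4$ onto the unit disc. Apply the three-lines theorem for the spaces $L^r(\gamma;S_r)$ of Schatten-class-valued functions \cite{PX} on each half of this strip. It gives $\|P_{\tanh u}A\|_{[2/\theta]}\le K_b$ when $|\operatorname{Im}u|=\theta\pi/4$. These matrices have at most $d$ singular values, so $\|\cdot\|_{[r]}$ increases with $r$. Therefore
\[
\|P_{\varphi(s)}A\|_{[2q]}\le K_b\quad(|s|<1),\qquad\text{where }\varphi(s)=\tanh\big(q^{-1}\operatorname{artanh}s\big).
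\]

Let $\rho=1-\eta^2/4$, and define $s_0$ by $\varphi(s_0)=\rho$. Then $\frac{1-s_0}{1+s_0}=(\frac{1-\rho}{1+\rho})^q$, so $1-s_0\ge(\eta^2/8)^q$. We can thus choose $\ell\le\exp(C\log^2(1/\eta))$ with $s_0^\ell/(1-s_0)\le\eta/2$. Let $c_j$ be the value at $s_0$ of the Taylor polynomial of degree $\ell-1$ of $\varphi^j$ about zero. Since $\varphi(0)=0$, we have $c_j=0$ for $j\ge\ell$. Cauchy's estimates, applied to $\varphi^j$ and to $s\mapsto P_{\varphi(s)}A$, give
\[
|c_j-\rho^j|\le\eta/2,\qquad\Big\|\sum_jc_jA^{(j)}-P_\rho A\Big\|_{[2q]}\le K_b\eta/2.
\]
Put $p=F^{(0)}+\sum_{j\ge1}c_{j-1}F^{(j)}$. Then $D_bp=\sum_jc_jA^{(j)}$, which proves the second claim. Also $(1-c_{j-1})^2\le2j(1-\rho)+\eta^2/2\le j\eta^2$ for $j\ge1$. Hence $\|p-F\|_\gamma^2\le\eta^2\|DF\|_\gamma^2\le\eta^2d\sum_bK_b^2$.
\end{proof}

\subsubsection{Approximation under the distribution of the code}

\begin{theorem}[Transfer]\label{thm:transfer}
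Let $F,p,q,\ell$ be as in Lemma \ref{lem:poly}. Let $U=(U^1,\dots,U^{b_*})$ be a random vector with all moments, split into the same blocks. Suppose that $\E Q(U)\le2\int Q\,d\gamma$ for all nonnegative polynomials $Q$ of degree at most $2q\ell$. Put $\kappa_b=\KL(\Law(U^1,\dots,U^b)\,|\,\gamma)$. Then
\[
\|p(U)-F(U)\|\le\sum_bK_b\big(5\sqrt{2\kappa_b}+3\eta\sqrt d\big).
\]
\end{theorem}
The coefficient of $\sqrt{\kappa_b}$ depends on neither the degree nor the dimension. This is what allows \eqref{eq:rec} to be iterated.

\begin{proof}
We replace the blocks by independent Gaussians $\xi^b$, starting with the last. At stage $b$, for $0\le\theta\le\pi/2$, put
\[
G_\theta=(U^{<b},\ \cos\theta\,U^b+\sin\theta\,\xi^b,\ \xi^{>b}),\qquad
G_\theta'=-\sin\theta\,U^b+\cos\theta\,\xi^b,\qquad v_\theta=\E[G'_\theta\mid G_\theta].
\]
Let $\phi(\theta)=\|(p-F)(G_\theta)\|$. Then $(\phi^2)'=2\E\langle p-F,(D_bp-D_bF)v_\theta\rangle$, with all functions evaluated at $G_\theta$. Therefore
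\begin{equation}\label{eq:path}
\phi(0)\le\phi(\pi/2)+\int_0^{\pi/2}\big(\|D_bp\,v_\theta\|+K_b\|v_\theta\|\big)\,d\theta.
\end{equation}

\emph{The path is short.} This step is the argument of Otto and Villani \cite{OV}. Write $\cos\theta=e^{-s}$. Let $f_s$ be the density, with respect to $\gamma$, of the $b$th block of $G_\theta$ given $U^{<b}$. Gaussian integration by parts gives $v_\theta=-\tan\theta\,\nabla\log f_s$, and $ds=\tan\theta\,d\theta$. Let $\mathcal H(s)=\E\log f_s$ and $\mathcal I(s)=\E|\nabla\log f_s|^2$. Then $\mathcal H'=-\mathcal I$, and $2\mathcal H\le\mathcal I$ by the Gaussian logarithmic Sobolev inequality. Hence
\begin{equation}\label{eq:ov}
\int_0^{\pi/2}\|v_\theta\|\,d\theta=\int_0^\infty\sqrt{\mathcal I(s)}\,ds\le\sqrt{2\mathcal H(0)}\le\sqrt{2\kappa_b}.
\end{equation}

\emph{The velocity avoids the large singular directions of $D_bp$.} Let $\Gamma=(D_bp^\top D_bp)(G_\theta)$. The conditional Jensen inequality gives
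\[
\E\langle v_\theta,\Gamma^qv_\theta\rangle\le\E\langle G_\theta',\Gamma^qG_\theta'\rangle.
\]
After we integrate out $\xi$, the right side is the expectation of a nonnegative polynomial in $U$ of degree at most $2q\ell$. At the price of a factor $2$, we may therefore replace $U$ by a Gaussian vector. Then $G_\theta$ and $G'_\theta$ are independent standard Gaussians, so
\[
\E\langle v_\theta,\Gamma^qv_\theta\rangle\le2\int|D_bp|_{2q}^{2q}\,d\gamma\le2(2K_b)^{2q}d.
\]
Since $\Gamma\preceq16K_b^2I+(16K_b^2)^{1-q}\Gamma^q$, we obtain
\[
\|D_bp\,v_\theta\|^2\le16K_b^2\|v_\theta\|^2+32\cdot4^{-q}K_b^2d\le16K_b^2\|v_\theta\|^2+\eta^2K_b^2d.
\]
By \eqref{eq:path} and \eqref{eq:ov}, stage $b$ contributes at most $K_b(5\sqrt{2\kappa_b}+\frac\pi2\eta\sqrt d)$. After all stages the input is Gaussian, and Lemma \ref{lem:poly} bounds the remaining error.
\end{proof}

\subsection{Stochastic errors}

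\begin{lemma}\label{lem:stoch}
Assume \eqref{eq:mom}. Let $T\ge1$ be a power of two, let $\eta\in(0,1/2]$, and let $M\ge\max\{T,\Lambda,1/\eta\}$ be even. One can choose $R,\lambda,n_0$ and a power of two $\tau$, independently of $\mu$, so that
\begin{enumerate}[(i)]
\item $\tau(1+\|X\|^2)\le\eta^2$ and the cost is at most $d^{M^C}/\delta$;
\item (P1)--(P3) hold with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{ap:stoch}. Recursion \eqref{eq:sgd} minimizes a strongly convex loss. Its first-order condition makes $X-\hat a_j$ almost orthogonal to all low-degree polynomials of the past code. This removes the leading term in the expectation of each nonconstant Hermite polynomial of $U$, and the other terms vanish with $\tau$. Thus (P1) holds whether or not the predictions $\hat a_j$ are accurate.

\section{Related work}
Error bounds for GANs, including minimax rates and rates governed by an intrinsic dimension, appear in \cite{Liang,Huang,SAL,CB}. Corresponding results for diffusion models include \cite{Oko,Fu}. At fixed smoothness, these bounds require a sample size exponential in the relevant dimension. Estimating a log-concave density in Hellinger distance also requires exponentially many observations \cite{KS,KDR}, and learning a convex body in symmetric difference requires $2^{\Omega(\sqrt d)}$ random points \cite{GR}. Theorem \ref{thm:lc} shows that these obstacles disappear for transport error per coordinate.

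Polynomial and quasi-polynomial algorithms are known for particular families, such as one-layer ReLU generators \cite{WDS} and Gaussian mixtures \cite{GKL,CKS}. The last two papers also learn denoisers by piecewise polynomial regression, using the mixture structure. For ReLU generators with one hidden layer there are superpolynomial statistical query lower bounds \cite{CLL}. Bizeul and Klartag \cite{BK} study polynomial approximation and supervised learning of Lipschitz functions under log-concave measures.

The ideal generator \eqref{eq:ideal} is a discretization of Eldan's stochastic localization \cite{Eldan}, in the filtering form of \cite{EM}. The ideal code is the classical innovations process \cite{Kai}. Lipschitz properties of such generators were studied in \cite{MS}. The loss behind \eqref{eq:sgd} is a matching loss in the sense of \cite{AHW}. Theorem \ref{thm:lc} relies on deep estimates of Klartag \cite{Kla}, Guan \cite{Guan}, and Klartag and Lehec \cite{KL}, which are stated in Appendix \ref{ap:pre}.

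\section{Conclusion}
At any fixed accuracy per coordinate, a generator and an encoder can be learned in polynomial time for all isotropic log-concave distributions and for all distributions with Lipschitz denoisers. No manifold assumption is involved.

The results have clear limits. The exponents are far too large for practical use, and for log-concave targets the optimal exponent is only located between $\eps^{-c}$ and $\exp(C\log^2(2/\eps))$. The encoder is stochastic and its code is longer than the data. The maps are built from polynomials and trained by regression, so we make no claim about minimax training of ReLU networks. Whether such training has comparable guarantees remains open.

\begin{thebibliography}{99}\small
\bibitem{AHW} P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. NeurIPS, 1995.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
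\bibitem{BK} P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.
\bibitem{CB} S. Chakraborty, P. Bartlett. On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem{CKS} S. Chen, V. Kontonis, K. Shah. Learning general Gaussian mixtures with efficient score matching. Preprint, 2024.
\bibitem{CLL} S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. NeurIPS, 2022.
\bibitem{DKD} J. Donahue, P. Kr\"ahenb\"uhl, T. Darrell. Adversarial feature learning. ICLR, 2017.
\bibitem{ALI} V. Dumoulin et al. Adversarially learned inference. ICLR, 2017.
\bibitem{EM} A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
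\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA}, 2013.
\bibitem{EKZ} R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 2022.
\bibitem{Fu} G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
\bibitem{GKL} K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.
\bibitem{GR} N. Goyal, L. Rademacher. Learning convex bodies is hard. COLT, 2009.
\bibitem{Guan} Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075.
\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Huang} J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, Y. Yang. An error analysis of generative adversarial networks for learning distributions. \emph{JMLR}, 2022.
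\bibitem{Kai} T. Kailath. An innovations approach to least-squares estimation, Part I. \emph{IEEE Trans. Automat. Control}, 1968.
\bibitem{KS} A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 2016.
\bibitem{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem{KL} B. Klartag, J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495.
\bibitem{KDR} G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. Preprint, 2019.
\bibitem{Liang} T. Liang. How well generative adversarial networks learn distributions. \emph{JMLR}, 2021.
\bibitem{Liu} S. Liu, Y. Yang, J. Huang, Y. Jiao, Y. Wang. Non-asymptotic error bounds for bidirectional GANs. NeurIPS, 2021.
\bibitem{MN} M. Mendel, A. Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 2014.
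\bibitem{MS} D. Mikulincer, Y. Shenfeld. The Brownian transport map. \emph{Probab. Theory Related Fields}, 2024.
\bibitem{Oko} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{Pis82} G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. \emph{Ann. of Math.}, 1982.
\bibitem{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{PX} G. Pisier, Q. Xu. Non-commutative $L^p$-spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol. 2, 2003.
\bibitem{RSS} A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
\bibitem{SAL} A. St\'ephanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Ann. Statist.}, 2024.
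\bibitem{WDS} S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. NeurIPS, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}\label{ap:pre}
The standard Gaussian functional inequalities used in this paper can be found in \cite{BGL}. We also use the following results.
\begin{enumerate}[(F1)]
\item \emph{Hypercontractivity.} A polynomial $Q$ of degree at most $M$ satisfies $\|Q\|_{L^s(\gamma)}\le(s-1)^{M/2}\|Q\|_\gamma$ for $s\ge2$. By H\"older's inequality, $\|Q\|_\gamma\le3^M\|Q\|_{L^1(\gamma)}$.
\item \emph{Stochastic gradient descent} \cite[Lemma 1]{RSS}. Suppose that the objective is $\lambda$-strongly convex and the stochastic gradients along the trajectory have second moment at most $\sigma^2$. With steps $1/(\lambda i)$, the $n$th iterate has mean square distance at most $4\sigma^2/(\lambda^2n)$ from the minimizer.
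\item \emph{Improved Lichnerowicz inequality} \cite{Kla}. A $t$-strongly log-concave distribution with covariance $A$ has Poincar\'e constant at most $(|A|_\op/t)^{1/2}$, which is at most $1/t$.
\item \emph{Few large eigenvalues} (\cite{Guan}, in the form given in \cite{KL}). Let $\mu$ be isotropic, log-concave and compactly supported. Let $\mathcal N_t$ be the number of eigenvalues of $A_t(Y_t)$ that exceed $3$. Then $\E\mathcal N_t\le Cd\exp(-t^{-c})$ for $0<t\le1$.
\item \emph{Maurey--Pisier inequality} \cite{Pis86}. Let $\xi,\xi'\sim\gamma$ be independent, and let $f$ be smooth with values in a finite-dimensional normed space. For $q\ge1$, the $L^q$ norm of $f(\xi)-\E f(\xi)$ is at most $\pi/2$ times that of $Df(\xi)\xi'$.
\item \emph{Noncommutative Khintchine inequality} \cite{PX}. For $q\ge2$, matrices $B_i$ and independent standard normals $\xi_i$,
\[
\Big(\E\Big|\sum\xi_iB_i\Big|_q^q\Big)^{1/q}\le C\sqrt q\,\max\Big\{\Big|\Big(\sum B_iB_i^\top\Big)^{1/2}\Big|_q,\ \Big|\Big(\sum B_i^\top B_i\Big)^{1/2}\Big|_q\Big\}.
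\]
\end{enumerate}

\section{Proof of Lemma \ref{lem:stoch}}\label{ap:stoch}

\paragraph{Parameters.} Put
\[
G=4(9TR^2)^M,\qquad\omega=\frac{\eta\,3^{-M}}{10\sqrt{TG}},\qquad\lambda=\frac{\omega^2}{R^2},
\]
and let $\tau$ be the largest power of two not exceeding $\omega^2/G$. Let $\rho\ge1$ be the bound \eqref{eq:mom} for $s=2M+4$. Then $\|X-\Pi X\|\le\rho^{M+2}R^{-M-1}$, whereas $\omega$ is proportional to $R^{-M}$. We can therefore choose $R$ with $\rho\le R\le d^{M^C}$ and $\|X-\Pi X\|\le\omega$. Then $\tau(1+\|X\|^2)\le\eta^2$. The numbers $G,1/\omega,1/\lambda,N$ and $D=2(Nd+1)^M$ are at most $d^{M^C}$. Each feature vector has length at most $D$.

\paragraph{Second moments of the features.} Given $X=x$, both $U$ and $V$ are standard Gaussian sequences plus a predictable drift. The squared length of the drift is at most $b=T(|x|+R)^2$. Hence their densities $L$ with respect to $\gamma$ satisfy $\int L^s\,d\gamma\le e^{s(s-1)b/2}$ for $s\ge1$. Take $s=1+1/b$, and apply H\"older's inequality and (F1). For every $Q$ of degree at most $M$,
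\begin{equation}\label{eq:shift}
\int Q^2L\,d\gamma\le\sqrt e\,(1+2b)^M\|Q\|_\gamma^2.
\end{equation}
Since $\E(1+2b)^M\le G/4$, it follows that $\E\Phi_j\Phi_j^\top\preceq GI$, whatever the weights. Consequently, for every matrix $\Theta$ and every random vector $r$,
\begin{equation}\label{eq:gram}
\|\Theta\Phi_j\|\le\sqrt G\,|\Theta|,\qquad|\E r\Phi_j^\top|\le\sqrt G\,\|r\|.
\end{equation}
Given $X$, the drift of $V$ is deterministic, so \eqref{eq:shift} also applies with the two Gaussian measures exchanged. By Jensen's inequality, $\E(1+2b)^{-M}\ge4/G$. This gives
\begin{equation}\label{eq:lowgram}
\|P\|_\gamma\le\sqrt G\,\|P(V_{1:j})\|\qquad(\deg P\le M).
\end{equation}

\paragraph{One regression.} Fix $j$, condition on the earlier batches, and write $\Phi=\Phi_j$. The function $\chi(u)=\max_{|x|\le R}(\langle u,x\rangle-|x|^2/2)$ is convex with gradient $\Pi$. Thus \eqref{eq:sgd} is stochastic gradient descent for
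\[
\E\big[\chi(\Theta\Phi)-\langle\Pi X,\Theta\Phi\rangle\big]+\tfrac\lambda2|\Theta|^2.
\]
Let $\Theta^*$ be the minimizer, $u^*=\Theta^*\Phi$ and $a^*=\Pi u^*$. The first term in the bracket of \eqref{eq:sgd} has second moment at most $4R^2GD$, and $-\lambda\Theta^{(i)}$ is the average of the previous such terms. So (F2) applies with $\sigma^2=16R^2GD$. By \eqref{eq:gram} and Markov's inequality, a batch size $n_0\le d^{M^C}/\delta$ ensures that
\[
\|\hat a_j-a^*\|\le\omega
\]
with probability at least $1-\delta/(2N)$. From now on we assume that this holds for all $j$.

The first-order condition and the projection inequality read
\[
\E(\Pi X-a^*)\Phi^\top=\lambda\Theta^*,\qquad\langle x-a^*,u^*-a^*\rangle\le0\quad(|x|\le R).
\]
They imply $\lambda|\Theta^*|^2=\E\langle\Pi X-a^*,u^*\rangle\le\E\langle\Pi X-a^*,a^*\rangle\le R^2$. So $|\lambda\Theta^*|\le\omega$, and \eqref{eq:gram} gives
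\begin{equation}\label{eq:orth}
|\E(X-\hat a_j)\Phi^\top|\le3\sqrt G\,\omega.
\end{equation}
Next let $\bar a=\E[\Pi X\mid V_{1:j}]$. Then $|\bar a|\le R$ and $\|\bar a-a_j\|\le\omega$. For any $\Theta$,
\begin{align*}
\|a^*-\bar a\|^2&\le\E\langle a^*-\bar a,u^*-\bar a\rangle
=\E\langle a^*-\bar a,\Theta\Phi-\bar a\rangle+\lambda\langle\Theta^*,\Theta-\Theta^*\rangle\\
&\le\|a^*-\bar a\|\,\|\Theta\Phi-\bar a\|+\lambda|\Theta|^2/4.
\end{align*}
Therefore
\begin{equation}\label{eq:oracle}
\cE_j\le\|\Theta\Phi-a_j\|+\sqrt\lambda\,|\Theta|+3\omega.
\end{equation}

\paragraph{Proof of (P1).} Let $\Delta^2=\sum_{1\le|\alpha|\le M}(\E h_\alpha(U))^2$. Write $\alpha=(\alpha',\beta,0)$, where $\beta\ne0$ indexes the coordinates of $U_{j+1}$. Put $v_j=\sqrt\tau(X-\hat a_j)$. Integrating out $w_{j+1}$ gives
\[
\E h_\alpha(U)=\E\big[h_{\alpha'}(U_{1:j})\,v_j^\beta\big]/\sqrt{\beta!}\,.
\]
For $|\beta|=1$ use \eqref{eq:orth}. For $|\beta|=r\ge2$ use \eqref{eq:gram} and $\sum_{|\beta|=r}v^{2\beta}/\beta!=|v|^{2r}/r!$. The result is
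\[
\Delta^2\le\sum_{j<N}\Big(9\tau G\omega^2+G\sum_{r=2}^M\frac{\E|v_j|^{2r}}{r!}\Big)\le9TG\omega^2+T\tau G^2\le\eta^2\,9^{-M}.
\]
Since $|\E Q(U)-\int Q\,d\gamma|\le\Delta\|Q\|_\gamma$, property (P1) follows from (F1).

\paragraph{Proof of (P2).} Write $P(U_{1:j})$ or $P(V_{1:j})$ as $\Theta\Phi$ with $|\Theta|=\|P\|_\gamma$. By (P1) in the first case and \eqref{eq:lowgram} in the second, $|\Theta|\le\sqrt G(\|\Theta\Phi-a_j\|+R)$. Insert this in \eqref{eq:oracle}, and use $\sqrt{\lambda G}\le\eta/(10R)$ and $\omega\le\eta/10$.

\paragraph{Proof of (P3).} Let $H=H_{M/2}(U)$, $P(U)=\Theta H$ and $r=X-P(U)$. By (P1), $|\E HH^\top-I|_\op\le\eta$. Hence $|\Theta|\le\sqrt2(\|r\|+\|X\|)$, and
\[
|\E XH^\top-\Theta|\le\eta|\Theta|+\sqrt{1+\eta}\,\|r\|\le2\|r\|+2\eta\|X\|.
\]
The coefficient matrix of \eqref{eq:gen} is the sample mean of $XH^\top$. By \eqref{eq:shift}, its mean square error is at most $DGR^2/n_0$. For a suitable $n_0\le d^{M^C}/\delta$, it is within $\eta$ of its mean with probability at least $1-\delta/2$. This proves (P3).

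The cost is $n_0$ times a fixed polynomial in $N,d,D$, which completes the proof.\qed

\section{Proof of Theorem \ref{thm:lip}}
In Section \ref{sec:dec}, take $j_0=0$ and a single block. By \eqref{eq:ideal}, every $F_j$ is $K$-Lipschitz with $K=\Lambda\sqrt T e^{\Lambda T}$. On the event of Lemma \ref{lem:stoch}, with $M\ge M_0(\eta)$, inequality \eqref{eq:rec} gives
\[
S_{j+1}=S_j+\tau\cE_j^2\le S_j+C\tau K^2(S_j+\eta^2d),\qquad S_0=\eta^2.
\]
Hence $S_N\le2\eta^2d\,e^{CK^2T}$. By \eqref{eq:total},
\[
\cR(\hat g,\hat e)\le C\sqrt d\,\big(T^{-1/2}+\eta Ke^{CK^2T}\big).
\]
Choose a power of two $T$ of order $\eps^{-2}$, then $\eta$, and then $M$. None of these depends on $d$.\qed

\section{Log-concave denoisers at small times}
Under Assumption \ref{as:lc}, the Lipschitz bound $1/t$ is not integrable at zero. Iterating \eqref{eq:rec} from time $t$ then amplifies errors by a power of $1/t$. We compensate by showing that the error at small times is below any power of $t$. This is the purpose of the features $H_M(V_{1:j})$ in \eqref{eq:enc}.

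\begin{lemma}\label{lem:small}
Suppose that Assumption \ref{as:lc} holds and $0\le t\le1$. Then $\|m_t(Y_t)\|^2\le Ctd$. For every integer $r\ge1$, some polynomial $P$ of degree at most $4r$ satisfies
\[
\|m_t(Y_t)-P(Y_t)\|\le C_rt^r\sqrt d.
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. We may also assume that $\mu$ has compact support. Indeed, condition $\mu$ on growing balls and restore isotropy. These measures converge to $\mu$ weakly and with all moments. So $\min_P\|X-P(Y_t)\|^2$ converges. The quantity $\mmse(t)$ is an infimum over bounded continuous estimators, so it is upper semicontinuous. Both claims now pass to the limit, because $\|m_t(Y_t)-P(Y_t)\|^2=\|X-P(Y_t)\|^2-\mmse(t)$.

Put $Z_t=\xi+\sqrt tX$ and $f(z)=m_t(\sqrt t z)$. A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into two nonempty groups. For a random tensor, $\|\cdot\|_{[q]}$ denotes the maximum over its flattenings.

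\emph{Step 1: $Z_t$ has the law of $\Psi(\xi)$, where $\Psi$ is a diffeomorphism and $J=D\Psi(\xi)$ satisfies $\|J\|_{[q]}\le C_q$ for all $q$.}
The laws of $Z_u$ solve the continuity equation with velocity $m_u(\sqrt u z)/(2\sqrt u)$. Let $\Psi$ be the flow of this field from time $0$ to time $t$. Its Jacobian solves $\dot J_u=\frac12A_uJ_u$, where $A_u$ has the law of $A_u(Y_u)$ and $0\preceq A_u\preceq I/u$.

Fix $L\ge1$. For $u\le1/L$, obtain $A_u'$ from $A_u$ by replacing the eigenvalues above $3$ with zero. For $u>1/L$, put $A'_u=A_u$. Let $J'_u$ solve the same equation with $A'_u$, so that $|J'_u|_\op\le e^{3/2}\sqrt L$, and $|J'_u|_\op\le e^{3/2}$ for $u\le1/L$. The propagator of the original equation from $u$ to $t$ has norm at most $u^{-1/2}$. Also $\|A_u-A'_u\|\le(\E\mathcal N_u)^{1/2}/u$. Duhamel's formula and (F4) give, for every $s\ge1$,
\[
\|J-J'_t\|\le C\sqrt d\int_0^{1/L}u^{-3/2}e^{-u^{-c}/2}\,du\le C_sL^{-s}\sqrt d.
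\]
At most $|J-J_t'|^2$ singular values of $J$ exceed $e^{3/2}\sqrt L+1$. Integrating this tail bound over $L$ proves Step 1.

\emph{Step 2: a Poincar\'e inequality for tensors.} Let $\phi$ be a smooth function of $Z_t$ with values in $(\R^d)^{\otimes i}$, whose derivatives have polynomial growth. If $i=1$, the Gaussian Poincar\'e inequality and Step 1 give
\begin{equation}\label{eq:poi1}
\|\phi-\E\phi\|\le\|D\phi\,J\|\le C\sqrt d\,\|D\phi\|_{[4]}.
\end{equation}
For $i\ge2$ and $q\ge4$ we claim that
\begin{equation}\label{eq:poi2}
\|\phi-\E\phi\|_{[q]}\le C_q\max\{\|D\phi\|_{[4]},\|D\phi\|_{[2q]}\}.
\end{equation}
By (F5) and (F6), the left side is at most $C_q\|D\phi\,J\|_{[q]}$, where $J$ acts on the differentiation index. Let $S$ be any flattening of $D\phi$ with this index among the rows. Let $S'$ be the flattening in which it is the only row index. Let $B=(JJ^\top)^{1/2}$ act on that index, and put $\theta=1/(q-1)$. The three-lines theorem for $z\mapsto B^{(q-1)z}S$, followed by H\"older's inequality for Schatten norms, gives
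\[
|BS|_q\le|S|_{2q}^{1-\theta}\,|B^{q-1}S|_2^\theta=|S|_{2q}^{1-\theta}\,|B^{q-1}S'|_2^\theta\le|S|_{2q}^{1-\theta}\,|S'|_4^\theta\,|J|_{4(q-1)}.
\]
Since $\frac1q=\frac{1-\theta}{2q}+\frac\theta4+\frac1{4(q-1)}$, H\"older's inequality for the expectation and Step 1 prove \eqref{eq:poi2}.

\emph{Step 3: cumulants.} Let a compactly supported distribution have Poincar\'e constant at most $\sigma^2$. Then every flattening of its cumulant tensor of order $i$ has operator norm at most $C_i\sigma^i$. This follows from the familiar device of iterating the Poincar\'e inequality, as we now recall.

Let $\mathcal M$ be the Laplace transform. Define the Appell tensors $\mathcal A_a(x)=\partial_u^a[e^{\langle u,x\rangle}/\mathcal M(u)]_{u=0}$, which have mean zero for $a\ge1$. For a symmetric tensor $S$ we have $\partial_j\langle S,\mathcal A_a\rangle=a\langle S_j,\mathcal A_{a-1}\rangle$, where $S_j$ is the $j$th slice of $S$. By induction, $\E\langle S,\mathcal A_a\rangle^2\le(a!)^2\sigma^{2a}|S|^2$. The derivative $\partial_u^a\partial_v^b$ at zero of $\mathcal M(u+v)/(\mathcal M(u)\mathcal M(v))$ is the matrix $\E\mathcal A_a\otimes\mathcal A_b$, whose norm is thus at most $a!\,b!\,\sigma^{a+b}$. For $a,b\ge1$, the same derivative of the logarithm of this ratio is a flattening of the cumulant of order $a+b$. By the chain rule, it is a fixed linear combination of tensor products of such matrices, up to permutations of rows and of columns. This proves the bound.

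\emph{Step 4: derivatives of the denoiser.} For $l\ge1$ we have $D^lf(Z_t)=t^{l/2}\kappa$, where $\kappa$ is the cumulant tensor of order $l+1$ of $\mu_{t,Y_t}$. This measure is $t$-strongly log-concave, so the flattenings of $\kappa$ have norm at most $C_lt^{-(l+1)/2}$.

Let $\kappa'$ be obtained by projecting every index of $\kappa$ onto the span of the eigenvectors of $A_t(Y_t)$ with eigenvalue at most $3$. It is the cumulant of the marginal on that subspace. This marginal is again $t$-strongly log-concave, so by (F3) its Poincar\'e constant is at most $\sqrt{3/t}$. Hence the flattenings of $\kappa'$ have norm at most $C_lt^{-(l+1)/4}$. The flattenings with a single row index now give
\[
|\kappa'|^2\le C_l\,d\,t^{-(l+1)/2},\qquad|\kappa-\kappa'|^2\le C_l\,\mathcal N_t\,t^{-(l+1)}.
\]
Use $|S|_q^q\le|S|_\op^{q-2}|S|^2$ and (F4). We obtain $\|\kappa'\|_{[q]}\le C_lt^{-(l+1)/4}$ and $\|\kappa-\kappa'\|_{[q]}\le C_{l,q}$. Therefore
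\begin{equation}\label{eq:der}
\|D^lf\|_{[q]}\le C_{l,q}\,t^{(l-1)/4}\qquad(q\ge2).
\end{equation}

\emph{Step 5: conclusion.} By (F4) and $A_t\preceq I/t$, we have $\|Df\|_{[4]}=\sqrt t\,\|A_t(Y_t)\|_{[4]}\le C\sqrt t$. Since $\E f=0$, inequality \eqref{eq:poi1} gives the first claim. For the second, let $l=4r+1$. Choose $P$ of degree less than $l$ such that $\E D^i(f-P)=0$ for all $i<l$; this is a triangular system for its coefficients. Apply \eqref{eq:poi1} to $f-P$, then \eqref{eq:poi2} to its derivatives of orders $1,\dots,l-1$, and finally \eqref{eq:der}. This gives $\|f-P\|\le C_rt^r\sqrt d$. A polynomial in $Z_t$ is a polynomial in $Y_t$, so the proof is complete.
\end{proof}

\section{Proofs of Theorem \ref{thm:lc} and Corollary \ref{cor:aff}}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
Let $T\ge2$ be a power of two, and let $r$ be an absolute integer fixed below. Put $\eta=T^{-2r}$. Choose an even
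\[
M\ge\max\{M_0(\eta),1/\eta,8r\}\qquad\text{with}\qquad M\le\exp(C_r\log^2T).
\]
We work on the event of Lemma \ref{lem:stoch}. In Section \ref{sec:dec}, take $j_0=\eta/\tau$ and $N_b=2^bj_0$ for $0\le b\le b_*$, where $N_{b_*}=N$. Write $u_b=N_b\tau=2^b\eta$.

For $j\ge j_0$, the map $m_{j\tau}$ is $1/(j\tau)$-Lipschitz. By \eqref{eq:ideal}, the Lipschitz constant of $F_j$ in $z_i$ is at most
\[
\frac{\sqrt\tau}{j\tau}\prod_{l=i\vee j_0}^{j-1}\Big(1+\frac1l\Big)=\frac1{\sqrt\tau\,(i\vee j_0)}.
\]
Summing squares over each block shows that we may take $K_b=\sqrt{2/u_b}$.

Put $E_b=d^{-1/2}\max_{j<N_b}\cE_j$ and $\Sigma_b=\sum_{i\le b}(E_i+\sqrt\eta)$. The first claim of Lemma \ref{lem:small} gives $S_{N_b}\le(u_bE_b^2+C\eta^2)d$. Hence
\begin{equation}\label{eq:block}
K_b\big(\sqrt{S_{N_b}}+\eta\sqrt d\big)\le C(E_b+\sqrt\eta)\sqrt d.
\end{equation}
For $b\ge1$ and $N_{b-1}\le j<N_b$, inequality \eqref{eq:rec} therefore gives
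\[
\cE_j^2\le C\,\Sigma_{b-1}^2\,d+\frac{C\tau}{u_b}\sum_{N_{b-1}\le i<j}\cE_i^2.
\]
Since $\tau(N_b-N_{b-1})=u_b/2$, Gr\"onwall's inequality gives $E_b\le C\Sigma_{b-1}$. Thus $\Sigma_b\le2^a\Sigma_{b-1}$ for an absolute integer $a$ that does not depend on $r$. We now fix $r=2a+2$.

If $u_b\le1/T$, Lemma \ref{lem:small} and (P2) give $E_b\le CT^{-r}$, because $Y_{j\tau}$ is linear in $V_{1:j}$. There are at most $C\log T$ such blocks, and there are $2\log_2T$ others. Consequently
\[
\Sigma_{b_*}\le CT^{2a}\,T^{-r}\log T\le C/T.
\]
By \eqref{eq:block}, $B_N\le C\sqrt d/T$. Also $S_N\le Cd/T$. So \eqref{eq:total} gives $\cR(\hat g,\hat e)\le C\sqrt{d/T}$. Take $T$ of order $\eps^{-2}$. The cost is $d^{M^C}/\delta$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:aff}]
Let $n$ be the sample size of Theorem \ref{thm:lc} for $\delta=0.01$. Whiten the data with the empirical mean and covariance of a separate batch, and call the whitened variable $X'$. Log-concave marginals have bounded kurtosis. So by Chebyshev's inequality, $Cd^2/\omega^2$ observations ensure, with probability $0.99$, that the mean $b'$ and covariance $\Sigma'$ of $X'$ satisfy $|b'|+|\Sigma'-I|_\op\le\omega$. Then $X''=\Sigma'^{-1/2}(X'-b')$ is isotropic and $\|X'-X''\|\le C\omega\sqrt d$.

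Run the algorithm on copies of $\sqrt{1-\eps^2}X'+\eps\xi$. This sample is within total variation distance $C\omega\sqrt{nd}/\eps$ of a sample of $\sqrt{1-\eps^2}X''+\eps\xi$. The latter variable is isotropic, log-concave and within $C\eps\sqrt d$ of $X'$ in $L^2$. Take $\omega=c\eps/\sqrt{nd}$, apply Theorem \ref{thm:lc}, undo the whitening and rescale $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
Fix an even $m\ge4$, let $d$ be large in terms of $m$, and put $b=\lfloor d/m\rfloor$. On $\R^b$ define $\phi(x)=x/\sqrt{b/m+|x|^2}$. Then $|\phi|\le1$, and the first two derivatives of $\phi$ have operator norms at most $\sqrt{m/b}$ and $Cm/b$. Moreover $\int\phi\phi^\top d\gamma=(s/b)I$, where $s\to m/(m+1)$ as $b\to\infty$. So $s^m\ge1/3$ for large $d$.

\emph{A large family of potentials.} By Hoeffding's inequality on a product of $1/(2m)$-nets, at least half of the tensors $S\in\{\pm1\}^{b^m}$ have norm at most $Cm\sqrt b$ as multilinear forms. A greedy packing selects at least $\frac12\exp(b^m/8)$ of these, with pairwise Hamming distances at least $b^m/4$. For disjoint blocks $x^1,\dots,x^m$ of $b$ coordinates, put
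\[
\psi_S(x)=c_1m^{-3}\sqrt b\;S\big(\phi(x^1),\dots,\phi(x^m)\big).
\]
This function is even. If $c_1$ is a small absolute constant, then $|\nabla\psi_S|\le\sqrt d$ and $|\nabla^2\psi_S|_\op\le1$. For distinct selected tensors, let $f=\psi_S-\psi_{S'}$. The Gaussian Poincar\'e inequality gives
\[
\|\nabla f\|_\gamma^2\ge\operatorname{Var}_\gamma f=c_1^2m^{-6}b\,(s/b)^m|S-S'|^2\ge a^2d,\qquad a=cm^{-7/2}\le1.
\]
Put $\beta=a/4$ and $\mu_S\propto e^{\beta\psi_S}\gamma$. These distributions belong to the class in the theorem.

\emph{Separation.} For $0\le u\le1$, let $\nu_u\propto e^{\beta(\psi_{S'}+uf)}\gamma$. Talagrand's inequality and the logarithmic Sobolev inequality give
\[
W_2^2(\nu_u,\gamma)\le2\KL(\nu_u\,|\,\gamma)\le\beta^2d.
\]
Since $\nabla f$ is $2$-Lipschitz, $\int|\nabla f|^2d\nu_u\ge a^2d/4$. Let $\mathcal L$ be the Langevin generator of $\nu_u$. Bochner's identity gives $\int(\mathcal Lf)^2d\nu_u\le\int(|\nabla^2f|^2+2|\nabla f|^2)\,d\nu_u\le12d$. By integration by parts and the Cauchy--Schwarz inequality,
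\[
\operatorname{Var}_{\nu_u}f\ge\frac{(a^2d/4)^2}{12d}.
\]
Hence $\int f\,d\mu_S-\int f\,d\mu_{S'}=\beta\int_0^1\operatorname{Var}_{\nu_u}f\,du\ge ca^5d$. As $f$ is $2\sqrt d$-Lipschitz,
\[
W_1(\mu_S,\mu_{S'})\ge cm^{-18}\sqrt d.
\]

Choose $m$ of order $\eps^{-1/18}$ so that this exceeds $2\eps\sqrt d$. The estimator then identifies $S$ with probability at least $1/2$. Since $\KL(\mu_S\,|\,\gamma)\le d$, Fano's inequality gives $n\ge cb^m/d$. This is at least $d^{m/2}$ for $d\ge d_0(\eps)$, which proves the theorem.\qed

\end{document}
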